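# SELF-CERTIFYING FINAL-MODEL PRIVACY: DP-SGD PAYS ONLY FOR THE NOISE IT REMEMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Privacy amplification by iteration relies on a bound on the update map that holds at every state and for every dataset. We replace this hypothesis by a private test run during training. The basis is a composition theorem for hidden Markov chains: the final state is charged only for steps whose own randomness is still visible one step later. For DP-SGD, coupled shadow runs test this property on blocks of $W$ updates without altering the training iterates, at five times the gradient cost. For arbitrary clipped gradient fields, a run stopped at its $k$-th alarm has the privacy cost of $kW$ updates, up to logarithmic factors, whatever the horizon $T$. Alarms are unlikely wherever the batch update contracts near the current trajectory and the per-record fields are regular at the scale of the training noise. In a one-shot version the horizon enters only through a factor $\sqrt{\log T}$. We prove that this factor is necessary for every black-box test with constant overhead.

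## 1 INTRODUCTION

DP-SGD protects training records by clipping their gradients and adding Gaussian noise (Abadi et al., 2016). Its usual accountant treats every iterate as published, so $T$ updates require noise proportional to $\sqrt T$. Privacy amplification by iteration (PABI) uses the fact that often only the last iterate is released (Feldman et al., 2018). It can remove the dependence on $T$ (Altschuler & Talwar, 2022). In exchange, it needs control of the update map at all states and on all datasets, which is rarely available for a neural network.

Anonymous (2027) makes this control verifiable by enforcing it. Gradients clipped at norm $C$ are smoothed at Gaussian scale $\tau$, and an anchor of strength $\lambda$ is added. With constant parameters, the certified factor is below one only if $\lambda\tau>C\sqrt{2/\pi}$. The anchored field is then globally strongly monotone. Moreover, the smoothed gradients can move the whole parameter vector by only about $C/\lambda<1.26\,\tau$, while each single coordinate is blurred by $\tau$. In that paper's SST-2 experiment from the pretrained checkpoint, the contractive anchor performs near chance.

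A certificate fixed before training must cover regions that the run never visits and datasets on which it is never used. This leads to the following question:

*Can a training run certify its own final-model privacy, for an arbitrary loss, using only gradients that it can evaluate?*

There are two obstacles. A test sees only the run on the actual dataset, and over a long horizon that trajectory is almost singular to the trajectory on a neighboring dataset. In addition, the test reads the hidden state, so its outcome is itself a leak. We overcome both.

▷ We show that a chain which forgets its own noise also forgets a changed record. The bound is that of advanced composition, with the number of steps replaced by a sum of local memory coefficients along the path of one chain.

▷ We bound these coefficients by coupling two shadow runs. Giving both runs the same noise would expose their gradient differences. We instead clip those differences at a shrinking radius and shrink the independent part of the noise at the same rate.

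▷ We treat the alarms as part of the chain. The same theorem then pays for the tests, and their cost is governed by the number of alarms.

The contributions are the following.

- A composition theorem and a privacy filter for hidden states, with no geometric or global mixing assumption (Theorems 1 and 2).
- A monitor under which DP-SGD is private for all measurable clipped fields, with noise polylogarithmic in $T$ (Theorem 3).
- A proof that the monitor is silent under local contraction, with dimension entering the block length only logarithmically (Theorem 4). Contraction is thus needed only for utility.
- A matching lower bound in $T$ (Theorem 5), and a family of certified runs that no bound based on smoothness, clipping and diameter can cover (Proposition 1).

## 2 PRELIMINARIES

### 2.1 NOTATION

A dataset $D=(z_1,\dots,z_n)$ has $n$ public slots. Neighbors differ in one slot, which is empty in one of them. State spaces are standard Borel, so densities of kernels can be chosen jointly measurable. For a kernel $P$, $P(x)$ is the law of the next state.

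Each record has measurable fields $v_{t,z}:\mathbb R^d\to\mathbb R^d$ with $\|v_{t,z}\|\le C$. An empty slot has field zero. Nothing else is assumed about the fields. They may be clipped gradients of any loss or, after adjusting $C$, the exact or finite-probe fields of Anonymous (2027).

Fix public batches $S_t$ of size $b$, public anchors $\lambda_t\ge0$, and the projection $\Pi$ onto a closed convex set $\mathcal K\ni0$. Anchored DP-SGD starts at $\phi_0=0$ and iterates

$$
\phi_{t+1}=\Pi\big[m_t^D(\phi_t)+s\zeta_t\big],\qquad
m_t^D(\phi)=(1-\eta\lambda_t)\phi-\frac\eta b\sum_{i\in S_t}v_{t,z_i}(\phi),
\tag{1}
$$

where $s=\eta\sigma$ and the $\zeta_t$ are independent standard Gaussians. We allow $\lambda_t=0$ and $\mathcal K=\mathbb R^d$.

The $T=NW$ updates are divided into $N$ blocks of length $W$. Let $J\le W$ be the largest number of accesses to one slot within one block. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and

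$$
\mu=\frac{C\sqrt J}{b\sigma},\qquad \ell_\delta=\log\frac2\delta,\qquad \ell_T=\log\frac{2N}\delta .
\tag{2}
$$

### 2.2 DIFFERENTIAL PRIVACY

Write $\pi\approx_{\varepsilon,\delta}\pi'$ if $\pi(A)\le e^\varepsilon\pi'(A)+\delta$ and $\pi'(A)\le e^\varepsilon\pi(A)+\delta$ for all measurable $A$. A mechanism is $(\varepsilon,\delta)$-DP if its output laws on neighbors are so related.

We use Gaussian composition in the following form (Bun & Steinke, 2016). Suppose the squared sensitivity-to-noise ratios of adaptively chosen Gaussian mechanisms have fixed bounds summing to $\bar\mu^2$. We then say that the composition has *cost* $\bar\mu^2$. For every $p>0$ it is $(\bar\mu^2/2+\bar\mu\sqrt{2p},\,e^{-p})$-DP. One block of (1) has cost $\mu^2$, and step-wise accounting assigns cost $N\mu^2$ to the run.

## 3 RELATED WORK

### 3.1 HIDDEN-STATE PRIVACY

Horizon-independent bounds are known for smooth convex losses (Altschuler & Talwar, 2022; Bok et al., 2024). Nonconvex results use a bounded domain together with global regularity (Chien & Li, 2025; Bravo et al., 2025; Kong & Ribero, 2025). Asoodeh & Diaz (2023) use only clipping and a bounded domain, and Bertazzi et al. (2025) treat a class of nonconvex Langevin chains on unbounded domains. Balle et al. (2019) obtain amplification from uniform mixing coefficients. All of these bounds are worst-case over a class of losses. For unrestricted nonconvex losses, hiding the iterates may give no gain (Annamalai, 2024).

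Our memory coefficient is a local, averaged relative of a uniform mixing coefficient. It compares only two successors of the same state, so it can be negligible along the run of a chain that never mixes.

### 3.2 DATA-DEPENDENT TESTS

Propose-test-release checks a stability property before publishing (Dwork & Lei, 2009; Redberg et al., 2023), and needs a private test of that property as input. Subsample-and-aggregate is black-box, but replaces the training run by runs on small parts of the data (Nissim et al., 2007). Ghitu & Wicker (2026) bound the sensitivity of training by abstract interpretation. Individual filters adapt to realized gradient norms and protect the whole trajectory (Feldman & Zrnic, 2021).

The closest idea is target charging (Cohen & Lyu, 2023; see also arXiv:2612.17559), which extends the sparse vector technique (Dwork & Roth, 2014). It makes a private call nearly free when one outcome of the call is dominant. A Gaussian update has no dominant outcome. Theorem 2 requires only that different outcomes lead to similar futures.

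Our test also borrows known devices. These are coupled chains as a convergence diagnostic (Biswas et al., 2019), clipped gradient differences (Murata & Suzuki, 2023), and the change of measure that underlies shift arguments in PABI. We know of no earlier run-time certificate of amplification by iteration for arbitrary losses.

## 4 CERTIFICATION BY FORGETTING

This section concerns general Markov chains. In Section 5, one step of the chain will be one block of DP-SGD.

### 4.1 THE MEMORY COEFFICIENT

For probability measures, let $\Delta(\pi,\pi')=\sup_A\{\pi(A)-\tfrac54\pi'(A)\}\in[0,1]$.

**Definition 1** (Memory coefficient). *For kernels $P_1,\dots,P_N$ and $1\le t<N$, let*

$$
f_t(x)=\mathbb E\,\Delta\big(P_{t+1}(Y),P_{t+1}(Y')\big),\qquad Y,Y'\overset{\rm iid}{\sim}P_t(x).
\tag{3}
$$

Thus $f_t(x)=0$ when resampling step $t$ changes the law of the following state by a factor of at most $5/4$. No neighboring dataset appears in the definition.

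**Lemma 1** (Exchange identity). *For every kernel $P$ there are measurable functions $w^0(y,y',x)$ and $w^1(y,y',x)$ with*

$$
|w^0|\le\tfrac14,\qquad \int w^0(y,y',x)\,P(y,dx)=0,\qquad |w^1|\le1,
$$

*and with the following property. Let $Y,Y'$ be i.i.d., let $X\sim P(Y)$ given $(Y,Y')$, and evaluate $w^0,w^1$ at $(Y,Y',X)$. Then $\mathbb E|w^1|\le2\,\mathbb E\Delta(P(Y),P(Y'))$. For bounded $h,\psi$ with $\mathbb E\psi(Y)=0$,*

$$
\mathbb E[\psi(Y)h(X)]=\mathbb E\big[(\psi(Y)-\psi(Y'))(w^0+w^1)\,h(X)\big].
\tag{4}
$$

A changed record perturbs one transition by a mean-zero weight $\psi$. An observer who does not see $Y$ cannot distinguish this perturbation from the sum of two others. The $w^0$ part is a mean-zero perturbation of the *next* transition, of at most half the size, so the lemma applies to it again. The $w^1$ part is kept permanently, and its size is controlled by the memory coefficient.

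### 4.2 COMPOSITION OVER REMEMBERED STEPS

**Theorem 1** (Hidden-state composition). *Let $(X_t)$ and $(X_t')$ be Markov chains with the same initial state. Suppose their kernels satisfy $P_t(x)\approx_{\varepsilon_0,\delta_0}P_t'(x)$ for all $x$ and $t\le N$, where $0<\varepsilon_0\le1/100$. Let $f_t$ be the memory coefficients of the first chain. For every $K\ge\ell_\delta$ and every measurable $A$,*

$$
\Pr\Big[X_N\in A,\ \sum_{t=1}^{N-1}f_t(X_{t-1})\le K\Big]\le e^{\varepsilon_K}\big(\Pr[X_N'\in A]+N\delta_0\big)+\delta,
\tag{5}
$$

*where $\varepsilon_K=32\,\varepsilon_0\sqrt{K\ell_\delta}+144\,\varepsilon_0^2K$.*

Taking $K=N$ recovers advanced composition (Dwork et al., 2010) up to constants. When $\delta_0=0$, the right side does not depend on $N$.

### 4.3 A PRIVACY FILTER FOR HIDDEN STATES

A *monitored process* with alarm budget $k\ge1$ runs for at most $N$ rounds. In round $j$ it draws a hidden state $X_j\sim P_j(X_{j-1})$ and, conditionally independently, an alarm $Z_j\sim\mathrm{Bernoulli}(a_j(X_{j-1}))$. If $Z_j=1$, it publishes $(j,X_j)$. It stops at the $k$-th alarm or after round $N$, and publishes its current state.

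Both $P_j$ and $a_j$ may depend on earlier publications. In that case $f_j$ is computed with the kernel $P_{j+1}$ that follows $Z_j=0$. The process is *sound* if, at every state and history,

$$
f_j(x)\le2a_j(x)+1/N\qquad(j<N).
\tag{6}
$$

**Theorem 2** (Hidden-state filter). *Consider two monitored processes with the same initial state and budget. Suppose their laws of $(Z_j,X_j)$ are related by $\approx_{\varepsilon_0,\delta_0}$ from every state and history, where*

$$
\varepsilon_0\le\frac{\varepsilon}{140\sqrt{(k+\ell_\delta)\ell_\delta}} .
$$

*If the first process is sound, their complete published outputs $O,O'$ satisfy*

$$
\Pr[O\in A]\le e^\varepsilon\Pr[O'\in A]+2\delta+3N\delta_0\quad\text{for all }A.
$$

In particular, an algorithm that has $(\varepsilon_0,\delta_0)$-DP rounds and is sound on every dataset is $(\varepsilon,2\delta+3N\delta_0)$-DP. It remains to construct a sound alarm that is private and cheap.

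## 5 SELF-CERTIFYING DP-SGD

### 5.1 THE SHADOW TEST

Let $P_j$ be the kernel of block $j$ of (1). Fix a public rate $\gamma\in(0,1]$ and put

$$
r_h=e^{-\gamma h/2},\qquad \omega=\frac1{8\sqrt{\ell_T}} .
$$

Write $\mathrm{clip}_R$ for projection onto the ball of radius $R$ about the origin.

> **Algorithm 1** Shadow test for round $j<N$ from state $x$
>
> 1. Run block $j$ twice from $x$ with independent noise. Call the results $x_0$ and $y_0$.
> 2. For $h=0,\dots,W-2$, with $t=jW+h$:
>    - For $i\in S_t$, set $g_i=v_{t,z_i}(y_h)-v_{t,z_i}(x_h)$.
>    - Set $u_h=\frac\eta b\sum_{i\in S_t}\big(g_i-\mathrm{clip}_{2Cr_h}(g_i)\big)$.
>    - Draw independent standard Gaussians $\xi,\xi'$ and set $\zeta_h^\pm=\sqrt{1-r_h^2/2}\;\xi\pm(r_h/\sqrt2)\,\xi'$.
>    - Set $x_{h+1}=\Pi[m_t^D(x_h)+s\zeta_h^-]$ and $y_{h+1}=\Pi[m_t^D(y_h)+u_h+s\zeta_h^+]$.
> 3. With $t=jW+W-1$, set $u_{W-1}=m_t^D(x_{W-1})-m_t^D(y_{W-1})$.
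> 4. Return $R_j=s^{-1}\big(\sum_{h<W}\|u_h\|^2\big)^{1/2}$.

The statistic $R_j$ measures, in units of noise, the total shift used to make the two shadows meet.

**Lemma 2** (The test is private). *From any state, one training block and the shadow paths together have cost at most $7\mu^2$. For fixed paths, $R_j$ changes by at most $2\mu$ between neighboring datasets.*

**Lemma 3** (The test is sound). *For every dataset and state, $f_j(x)\le\Pr[R_j>\omega]+1/N$.*

### 5.2 JOINT PRIVACY GUARANTEE

> **Algorithm 2** Self-certifying DP-SGD
>
> Run (1). At the start of each block $j<N$, compute $R_j$ from the current iterate with fresh randomness. Set $Z_N=0$. Use one of two release rules.
>
> - **Online.** Set $Z_j=\mathbf 1\{R_j+\mathcal N(0,(24\ell_T)^{-2})>\omega\}$, and publish and stop as in Section 4.3. Later anchors may depend on everything published.
> - **One-shot.** Draw one secret threshold $\hat\omega=\frac34\omega+\mathrm{Laplace}(2\mu/\varepsilon)$ and set $Z_j=\mathbf 1\{R_j>\hat\omega\}$. Output $\phi_T$ if $\sum_jZ_j<k$, and $\bot$ otherwise.

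**Theorem 3** (Privacy for arbitrary losses). *For all measurable fields bounded by $C$, in every dimension:*

*(i) The complete output of the online rule is $(\varepsilon,4\delta)$-DP if*

$$
\mu\le\frac{\varepsilon}{14000\,\ell_T^{3/2}\sqrt{(k+\ell_\delta)\ell_\delta}} .
$$

*(ii) The output of the one-shot rule is $(2\varepsilon,4\delta)$-DP if*

$$
\mu\le\frac{\varepsilon}{840\sqrt{\ell_T\,(k+\ell_\delta)\ell_\delta}} .
$$

Up to logarithms, composition requires $\mu\lesssim\varepsilon/\sqrt N$ and Theorem 3 requires $\mu\lesssim\varepsilon/\sqrt k$. The online rule always returns a model and always completes at least $\min\{k,N\}$ blocks. The monitor of Anonymous (2027) evaluates gradients only at the public anchor and pays for every checkpoint. Here the monitor reads the hidden state throughout training.

### 5.3 CONDITIONS UNDER WHICH NO ALARM IS RAISED

Fix $B\ge0$ and let

$$
\beta=\frac{\delta}{2N},\qquad p=\log\frac{bW}\beta,\qquad \nu=\frac{e^Bs}{\sqrt\gamma}.
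$$

The quantity $\nu$ is the per-coordinate scale of accumulated training noise.

**Definition 2** (Local stability). *Number the updates of blocks $j$ and $j+1$ as $0,\dots,2W-1$. A state $x$ is stable in round $j$ for $D$ if there are closed convex sets $U_0,\dots,U_{2W-1}$ with nonempty interiors such that:*

- *(a) With probability at least $1-\beta$, the run from $x$ lies in $U_t$ before update $t$, for every $t$.*
- *(b) The map $m_t^D$ is $c_t$-Lipschitz on $U_t$, and $\prod_{t=t_1}^{t_2-1}c_t\le e^{B-\gamma(t_2-t_1)}$ for all $0\le t_1<t_2\le 2W$.*
- *(c) For $i\in S_t$, the field $v_{t,z_i}$ is Lipschitz on $U_t$. Its Jacobian has Frobenius norm at most $C/(5\nu\sqrt p)$ almost everywhere there.*

Condition (b) is the interval condition of Anonymous (2027). We ask for it only near the current trajectory, for two blocks, and on the actual dataset. The algorithm does not need to know the sets $U_t$.

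**Theorem 4** (Stable rounds are free). *Suppose*

$$
W\ge1+\frac2\gamma\log\Big(160\,e^{2B}\ell_T\sqrt{d/\gamma}\Big)
\tag{7}
$$

*and $\mu$ is calibrated as in Theorem 3. Under either rule, with probability at least $1-3\delta$, no round that starts at a stable state raises an alarm. On this event, if fewer than $k$ rounds start at unstable states, the released model is exactly the iterate $\phi_T$ of (1).*

**Lemma 4** (Sufficient conditions). *Condition (b) implies (a) if each $U_t$ is the ball of radius $2\nu\big(\sqrt d+\sqrt{\log(2W/\beta)}\big)$ around the noiseless iterate from $x$. Condition (c) holds for any field bounded by $C$ after Gaussian smoothing at scale $\tau\ge5\nu\sqrt p$.*

For comparison, take full batches, $B=O(1)$ and $\gamma\asymp\eta\lambda$. Choose $W$ and $\sigma$ as small as the theorems allow. Then

$$
\sigma=\widetilde O\Big(\frac{C}{n\varepsilon}\sqrt{\frac k\gamma}\Big),\qquad
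5\nu\sqrt p=\widetilde O\Big(\frac{\sqrt k}{n\varepsilon}\cdot\frac C\lambda\Big).
$$

For constant $k$, this is the noise that PABI needs under global contraction, up to logarithms. If smoothing is used to obtain (c), its scale is smaller than the scale $C/\lambda$ of the public certificate by a factor $\widetilde\Omega(n\varepsilon)$.

## 6 OPTIMALITY AND COMPARISON

### 6.1 DEPENDENCE ON THE BUDGET AND THE HORIZON

The factor $\sqrt k$ in Theorem 3 is necessary. Take constant fields, full batches, $\lambda_t=0$, $\mathcal K=\mathbb R^d$ and $N=k$. Algorithm 2 then always releases $\phi_T$, which is a Gaussian mechanism with ratio $\mu\sqrt k$.

The factor $\sqrt{\ell_T}$ is necessary for a whole class of tests. A *black-box gate with overhead $Q$* observes the run and evaluates the records' fields at up to $QT$ further, adaptively chosen points. It has no other access to the data, and it outputs $\phi_T$ or $\bot$. The one-shot rule is such a gate with $Q=4$.

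**Theorem 5** (Lower bound for all gates). *Let $b=n$, $W=1$, $\eta\lambda_t=1$ and $\mathcal K=\mathbb R^d$. Fix $T\ge2$, $Q\ge 0$ and $\mu=C/(n\sigma)\le1$. Suppose that for all $n$ and $d$ there is a gate with overhead $Q$ that*

- *is $(1,1/10)$-DP for all fields bounded by $C$, and*
- *releases with probability at least $3/4$ when all fields vanish.*

*Then $\mu=O\big(\log(Q+2)/\sqrt{\log T}\big)$.*

### 6.2 RUNS THAT NO WORST-CASE BOUND CERTIFIES

**Proposition 1.** *Fix $\varepsilon,\delta$ and let $T\to\infty$. Take $n=b=\lceil\log^2T\rceil$, $d=\lceil\log_2(T+1)\rceil$, $\mathcal K=[-1,1]^d$ and $\eta=\lambda_t=W=k=1$. Calibrate $\sigma$ with equality in Theorem 3(ii). There is a class of time-independent losses, with gradients and Hessians bounded on $\mathcal K$ by a universal constant $C$, such that:*

*(i) On some datasets, with probability at least $1-2\delta$, the run visits $T+1$ disjoint balls of radius $1/8$ in order and the one-shot rule releases $\phi_T$.*

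*(ii) For some neighboring datasets, an event for the unmonitored $\phi_T$ has probability at least $1/2$ under one and probability $o(1)$ under the other.*

The run in (i) keeps moving until its last update, so stopping early would not reproduce it. Its composition cost $T\mu^2$ diverges. By (ii), no theorem about unmonitored DP-SGD can certify it from the clipping norm, smoothness, diameter and hyperparameters alone.

## 7 CONCLUSION

Final-model privacy can be certified during training with no assumption on the loss. A run is charged for the blocks whose noise it remembers, and coupled shadow runs detect those blocks privately. For black-box gates of constant overhead, the remaining dependence on the horizon is exactly of order $\sqrt{\log T}$.

These results are theoretical. The constants are large and unoptimized, and we do not use amplification by subsampling. A direction in which the update neither contracts nor expands will raise alarms, and the proof of Proposition 1(ii) shows that such directions can leak. We have not measured how often practical fine-tuning runs are stable.

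## A Proofs for Certification by Forgetting

### A.1 Proof of Lemma 1

Fix $y,y'$, and let $q,q'$ be the densities of $P(y),P(y')$ with respect to their sum. Put

$$
e=\Delta(P(y),P(y'))=\int(q-\tfrac54q')_+,\qquad e'=\Delta(P(y'),P(y)).
$$

Let $M_{y,y'}$ be the measure with density $\min\{\frac{q+q'}2,\frac98q,\frac98q'\}$. It is symmetric in $y,y'$. Define

$$
w=1-\frac{dM_{y,y'}}{dP(y)}\in[-\tfrac18,1].
$$

Then

$$
\mathbb E[(\psi(Y)-\psi(Y'))\,w\,h(X)]=\mathbb E\big[(\psi(Y)-\psi(Y'))\big(Ph(Y)-M_{Y,Y'}(h)\big)\big].
$$

The term containing $M$ vanishes because it changes sign when $Y$ and $Y'$ are exchanged. The term $\mathbb E[\psi(Y')Ph(Y)]$ vanishes by independence. This proves (4) for any splitting $w=w^0+w^1$.

Let $\tilde w=\min\{w,\frac18\}$ and $c=\int\tilde w\,dP(y)$. Set

$$
w^0=\tilde w-c,\qquad w^1=(w-\tfrac18)_++c .
$$

Since $|\tilde w|\le\frac18$, the function $w^0$ is centered, $|w^0|\le\frac14$, and $|w^1|\le1$.

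Where $q\le\frac54q'$, the density of $M$ is at least $0.9q$, so $w<\frac18$. Where $q>\frac54q'$, that density is $\frac98q'$, and

$$
(w-\tfrac18)_+\,q=(\tfrac78q-\tfrac98q')_+\le q-\tfrac54q' .
$$

Hence $e_1:=\int(w-\frac18)_+\,dP(y)\le e$.

The density of $M$ falls short of $\frac{q+q'}2$ by exactly $\frac12(q-\frac54q')_++\frac12(q'-\frac54q)_+$. So $\int w\,dP(y)=\frac{e+e'}2$ and $c=\frac{e+e'}2-e_1$. Therefore

$$
\int|w^1|\,dP(y)\le e_1+\Big|\frac{e+e'}2-e_1\Big|\le\frac{3e+e'}2 .
$$

Averaging over $Y,Y'$ finishes the proof, since $\mathbb Ee=\mathbb Ee'$. □

### A.2 Proof of Theorem 1

**Reduction to $\delta_0=0$.** Let $q,q'$ be densities of $P_t(x),P'_t(x)$. Clip $q'$ to the interval $[e^{-\varepsilon_0}q,e^{\varepsilon_0}q]$. This removes mass at most $\delta_0$ and adds mass at most $\delta_0$. Restore total mass one by taking a convex combination with the upper or the lower endpoint function.

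The new kernel is within total variation $\delta_0$ of $P_t'(x)$, so the law of $X'_N$ changes by at most $N\delta_0$. We may therefore assume

$$
P_t'(x,dy)=(1+e_t(x,y))P_t(x,dy),\qquad |e_t|\le1.01\,\varepsilon_0,\qquad\int e_t(x,y)\,P_t(x,dy)=0 .
$$

Write $e_t=e_t(X_{t-1},X_t)$ and $\mathcal F_t=\sigma(X_0,\dots,X_t)$.

**A weight that reproduces only the current marginal.** We construct functions $\Lambda_t,\Psi_t$ of the path $(X_0,\dots,X_t)$. Write $\Psi_t(y)$ for the value of $\Psi_t$ with $X_t$ replaced by $y$. Start with $\Lambda_0=\Lambda_1=1$ and $\Psi_1=e_1$.

Take $w^0,w^1$ from Lemma 1 for the kernel $P_{t+1}$. For $i\in\{0,1\}$, let

$$
G_t^i=\int\big(\Psi_t(X_t)-\Psi_t(y')\big)\,w^i(X_t,y',X_{t+1})\,P_t(X_{t-1},dy'),
$$

and set

$$
\Psi_{t+1}=(\Lambda_t+\Psi_t)e_{t+1}+G_t^0,\qquad \Lambda_{t+1}=\Lambda_t+G_t^1 .
$$

We claim that for all $t\ge1$ and all bounded $h$,

$$
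\mathbb Eh(X_t')=\mathbb E[(\Lambda_t+\Psi_t)h(X_t)],\qquad \int\Psi_t(y)P_t(X_{t-1},dy)=0,
\tag{8}
$$

and that on every path

$$
|\Psi_t|\le3\varepsilon_0\Lambda_{t-1},\qquad|\Lambda_t-\Lambda_{t-1}|\le7\varepsilon_0\Lambda_{t-1}.
\tag{9}
$$

These statements hold for $t=1$. Assume them for $t$. Applying (8) to $P'_{t+1}h$ gives

$$
\mathbb Eh(X'_{t+1})=\mathbb E\big[\big(\Lambda_t+(\Lambda_t+\Psi_t)e_{t+1}+\Psi_t\big)h(X_{t+1})\big].
$$

Identity (4), applied conditionally on $\mathcal F_{t-1}$, gives

$$
\mathbb E[\Psi_th(X_{t+1})\mid\mathcal F_{t-1}]=\mathbb E[(G_t^0+G_t^1)h(X_{t+1})\mid\mathcal F_{t-1}].
\tag{10}
$$

Together these prove the first part of (8) for $t+1$. The second part holds because $e_{t+1}$ and $w^0$ are centered.

Since $\Lambda_{t-1}$ does not depend on $X_t$, we have $|\Psi_t(X_t)-\Psi_t(y')|\le6\varepsilon_0\Lambda_{t-1}$. Also, (9) gives $0<\Lambda_{t-1}\le1.08\,\Lambda_t$. Thus

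$$
|\Psi_{t+1}|\le\big(1.01\cdot1.04+1.5\cdot1.08\big)\varepsilon_0\Lambda_t\le3\varepsilon_0\Lambda_t,
\qquad |G_t^1|\le6\cdot1.08\,\varepsilon_0\Lambda_t\le7\varepsilon_0\Lambda_t .
$$

This completes the induction. In particular,

$$
\Lambda_N+\Psi_N\ge(1-3.24\,\varepsilon_0)\Lambda_N\ge e^{-3.4\varepsilon_0}\Lambda_N>0 .
\tag{11}
$$

**Concentration of the weight.** Let $\kappa_t=G_t^1/\Lambda_{t-1}$ and abbreviate $f_t=f_t(X_{t-1})$. By (10) with $h=1$, and by Lemma 1,

$$
\mathbb E[\kappa_t\mid\mathcal F_{t-1}]=0,\qquad|\kappa_t|\le6\varepsilon_0,\qquad\mathbb E[|\kappa_t|\mid\mathcal F_{t-1}]\le12\varepsilon_0f_t .
$$

Put $V_t=-\log(\Lambda_{t+1}/\Lambda_t)=-\log(1+\kappa_t\Lambda_{t-1}/\Lambda_t)$. We have $|\Lambda_{t-1}/\Lambda_t-1|\le7.6\,\varepsilon_0$, and $|\log(1+x)-x|\le0.54x^2$ for $|x|\le0.07$. Hence $|V_t+\kappa_t|\le12\varepsilon_0|\kappa_t|$, which yields

$$
|V_t|\le7\varepsilon_0,\qquad\mathbb E[V_t\mid\mathcal F_{t-1}]\le144\,\varepsilon_0^2f_t,\qquad\mathbb E[V_t^2\mid\mathcal F_{t-1}]\le100\,\varepsilon_0^2f_t .
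$$

Let $a=\sqrt{\ell_\delta/K}/(7\varepsilon_0)$, so that $|aV_t|\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$,

$$
\mathbb E[e^{aV_t}\mid\mathcal F_{t-1}]\le\exp\big(a(144+100a)\varepsilon_0^2f_t\big).
$$

The variable $V_t$ is $\mathcal F_{t+1}$-measurable. Therefore the products of $\exp\big(aV_t-a(144+100a)\varepsilon_0^2f_t\big)$ over even $t$ form a supermartingale, as do the products over odd $t$. Apply Markov's inequality to each at level $2/\delta$. With probability at least $1-\delta$,

$$
-\log\Lambda_N=\sum_tV_t\le(144+100a)\varepsilon_0^2\sum_tf_t+\frac{2\ell_\delta}a .
$$

If also $\sum_tf_t\le K$, the right side is at most $144\varepsilon_0^2K+28.3\,\varepsilon_0\sqrt{K\ell_\delta}$. Since $K\ell_\delta\ge1$, inequality (11) then gives $\Lambda_N+\Psi_N\ge e^{-\varepsilon_K}$. The weight is positive on every path, so (8) implies

$$
\Pr[X_N'\in A]\ge e^{-\varepsilon_K}\Big(\Pr\Big[X_N\in A,\ \sum_tf_t\le K\Big]-\delta\Big).\qquad\square
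$$

### A.3 Proof of Theorem 2

Augment the hidden state by the publications so far. After stopping, freeze the augmented state and set $Z_j=0$. This gives two Markov chains as in Theorem 1, and the outputs are functions of their final states.

Let $\bar f_j$ be the memory coefficient of the first augmented chain at its state before round $j$. Define

$$
I_j=\max\{Z_j,Z_{j+1}\},\qquad q_j=\mathbb E[I_j\mid\mathcal F_{j-1}].
$$

At a frozen state, $\bar f_j=0$. At any other state, take two independent outcomes $(Z,Y)$ and $(Z',Y')$ of round $j$. If either has an alarm, bound $\Delta$ by one.

Otherwise the two histories agree. Put $a=a_{j+1}(Y)$ and $a'=a_{j+1}(Y')$. For a set $A$ of augmented states, let $A_0$ be its section with no new publication. The difference defining $\Delta$ is at most

$$
a+P_{j+1}(Y,A_0)-\tfrac54(1-a')P_{j+1}(Y',A_0)\le a+a'+\Delta\big(P_{j+1}(Y),P_{j+1}(Y')\big).
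$$

Take expectations and use (6) with $a_j\le q_j$. This gives

$$
\bar f_j\le2q_j+f_j\le4q_j+1/N .
$$

Within each parity class of $j$ we have $\sum I_j\le k$. Also $\mathbb E[e^{-I_j}\mid\mathcal F_{j-1}]\le e^{-(1-1/e)q_j}$. By the supermartingale argument of A.2, each class satisfies $(1-1/e)\sum q_j\le k+\ell_\delta$, except with probability $\delta/2$. Hence, with probability at least $1-\delta$,

$$
\sum_j\bar f_j\le K:=14(k+\ell_\delta).
$$

Put $x=\varepsilon_0\sqrt{(k+\ell_\delta)\ell_\delta}\le\varepsilon/140$. Then $\varepsilon_0\le1/100$ and $\varepsilon_K\le120x+2016x^2\le\varepsilon$. Theorem 1 and $e^\varepsilon\le3$ finish the proof. □

## B Proofs for Self-Certifying DP-SGD

### B.1 Proof of Lemma 2

The training block and the two independent shadow blocks have total cost $3\mu^2$.

For a coupled update, condition on $(x_h,y_h)$ and write $\tilde g_i=\mathrm{clip}_{2Cr_h}(g_i)$. Then

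$$
m_t^D(y_h)+u_h=(1-\eta\lambda_t)y_h-\frac\eta b\sum_{i\in S_t}\big(v_{t,z_i}(x_h)+\tilde g_i\big).
$$

The two new points before projection are determined by their half-sum and half-difference. These carry independent noises.

- In the half-sum, record $i$ contributes $-\frac\eta b(v_{t,z_i}(x_h)+\tilde g_i/2)$. The vector in parentheses lies on the segment from $v_{t,z_i}(x_h)$ to $v_{t,z_i}(y_h)$, so its norm is at most $C$. The noise scale is at least $s/\sqrt2$.
- In the half-difference, record $i$ contributes $-\frac\eta b\tilde g_i/2$, of norm at most $\eta Cr_h/b$. The noise scale is $sr_h/\sqrt2$.

Each access therefore costs at most $4(C/b\sigma)^2$, and the coupled block costs at most $4\mu^2$.

For fixed paths, one record changes at most $J$ of the vectors $u_h$, each by at most $2\eta C/b$. The triangle inequality bounds the change in $R_j$ by $2\mu$. □

### B.2 Proof of Lemma 3

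Condition on $x_0,y_0$. For the analysis, perform the last update of block $j+1$ too, with shift $u_{W-1}$ and common noise $\zeta^+_{W-1}=\zeta^-_{W-1}$. Then $y_W=x_W$. Each $\zeta_h^\pm$ is standard Gaussian given the past of both shadows, so $x_W\sim P_{j+1}(x_0)$.

Define

$$
\tilde u_h=\frac{u_h}s\,\mathbf 1\Big\{\sum_{i\le h}\|u_i\|^2\le s^2\omega^2\Big\},\qquad
\mathcal L=\sum_h\Big(\langle\tilde u_h,\zeta_h^+\rangle+\tfrac12\|\tilde u_h\|^2\Big).
$$

The vector $\tilde u_h$ is determined before $\zeta_h^+$ is drawn, and $\sum_h\|\tilde u_h\|^2\le\omega^2$.

Let $\tilde y$ be the result of running block $j+1$ from $y_0$ with noises $\zeta_h^++\tilde u_h$. On $\{R_j\le\omega\}$ we have $\tilde y=y_W=x_W$. Under the probability measure with density $e^{-\mathcal L}$, these noises are independent standard Gaussians, so $\tilde y$ has law $P_{j+1}(y_0)$. Thus, for every $A$,

$$
P_{j+1}(x_0,A)\le\tfrac54P_{j+1}(y_0,A)+\Pr[R_j>\omega]+\Pr[\mathcal L>\log\tfrac54].
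$$

The sum $\sum_h\langle\tilde u_h,\zeta_h^+\rangle$ is sub-Gaussian with variance proxy $\omega^2$. Since $\log\frac54-\omega^2/2\ge0.2$, the last probability is at most $e^{-0.02/\omega^2}\le e^{-\ell_T}\le1/N$. Take the supremum over $A$ and average over $x_0,y_0$. □

### B.3 Proof of Theorem 3

Take $\delta_0=e^{-\ell_T}$, so that $2\delta+3N\delta_0=3.5\delta$. A round of cost $\bar\mu^2\le1$ is $(2\bar\mu\sqrt{\ell_T},\delta_0)$-DP.

*(i)* By Lemma 2, a round including its noisy statistic has cost at most

$$
7\mu^2+(48\mu\ell_T)^2\le(49\mu\ell_T)^2 .
$$

We may therefore take $\varepsilon_0=100\mu\ell_T^{3/2}$. The threshold noise is symmetric, so $a_j\ge\frac12\Pr[R_j>\omega]$. Lemma 3 gives (6), and Theorem 2 applies.

*(ii)* Fix neighbors $D,D'$. Let $\pi_{D,\theta}$ be the output law on $D$ with the threshold fixed at $\theta$. Define a hybrid that generates all training and shadow paths from $D'$, but evaluates $R_j$ on those paths using $D$. Let $\tilde\pi_\theta$ be its output law.

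The run on $D$ and the hybrid compute their alarms by the same function of the paths. By Lemma 2, their rounds are related by $\approx_{\varepsilon_0,\delta_0}$ with $\varepsilon_0=6\mu\sqrt{\ell_T}$. For $\theta\le\omega$, the run on $D$ is sound by Lemma 3. The one-shot output is a function of the output of the corresponding monitored process, so Theorem 2 gives

$$
\pi_{D,\theta}(A)\le e^\varepsilon\tilde\pi_\theta(A)+3.5\delta\qquad(\theta\le\omega).
$$

Now couple the hybrid with the run on $D'$ so that all paths agree. Their statistics differ by at most $2\mu$, and the number of alarms is nonincreasing in the threshold. Therefore

$$
\tilde\pi_\theta(A)\le\pi_{D',\theta+2\mu}(A\setminus\{\bot\})+\pi_{D',\theta-2\mu}(A\cap\{\bot\}).
$$

A shift by $2\mu$ changes the density of $\hat\omega$ by a factor of at most $e^\varepsilon$. The condition on $\mu$ also gives

$$
\Pr[\hat\omega>\omega]=\Pr[\hat\omega<\omega/2]=\tfrac12e^{-\varepsilon\omega/(8\mu)}\le\delta/4 .
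\tag{12}
$$

Integrating over $\hat\omega$ proves $(2\varepsilon,4\delta)$-DP. □

### B.4 Proof of Theorem 4

We use two facts about a standard Gaussian vector $\xi$ (Boucheron et al., 2013, Theorems 3.20 and 5.6). If $g$ is a real $a$-Lipschitz function, then

$$
\operatorname{Var}g(\xi)\le\mathbb E\|\nabla g(\xi)\|^2,\qquad \Pr\big[g(\xi)>\mathbb Eg(\xi)+a\sqrt{2q}\big]\le e^{-q}.
$$

Let $G$ be an odd Lipschitz vector function whose Jacobian has Frobenius norm at most $a$. It has mean zero, so the first fact, applied to each coordinate, gives $\mathbb E\|G\|\le a$. The second then gives

$$
\Pr\big[\|G(\xi)\|>2.5\,a\sqrt q\big]\le e^{-q}\qquad(q\ge1).
\tag{13}
$$

Fix a round and a stable state $x$, and number the updates as in Definition 2. Put $\rho_t=1/\sqrt2$ for $t<W$ and $\rho_{W+h}=r_h/\sqrt2$. Let $\Pi_t$ be the projection onto $U_t$. Define an ideal pair by $\phi_0^\pm=x$ and

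$$
\phi_{t+1}^\pm=\Pi\Big[m_t^D(\Pi_t\phi_t^\pm)+s\sqrt{1-\rho_t^2}\,\xi_t\pm s\rho_t\xi_t'\Big].
$$

For $t<W$ the two noises are independent, so Algorithm 1 can be driven by the same variables. Each ideal path agrees with a true run until it first leaves the sets $U_t$. By (a), both remain inside except with probability $2\beta$.

Condition on $(\xi_t)$. Then $\phi_t^\pm=F_t(\pm\xi')$ for a single map $F_t$. For $t=W+h$ and $i<t$ we have $2\rho_i^2\le r_h^2e^{\gamma(t-i)}$. By (b) and the Cauchy–Schwarz inequality,

$$
\mathrm{Lip}(F_t)^2\le s^2e^{2B}\sum_{i<t}\rho_i^2e^{-2\gamma(t-1-i)}
\le\frac{s^2e^{2B}r_h^2\,e^\gamma}{2(1-e^{-\gamma})}\le(2r_h\nu)^2 .
\tag{14}
$$

For a record in $S_t$ with field $v$, consider

$$
G(\xi')=v(\Pi_tF_t(\xi'))-v(\Pi_tF_t(-\xi')).
$$

This function is odd. By (c) and (14), its Jacobian has Frobenius norm at most $4Cr_h/(5\sqrt p)$. For smooth $v$ this is the chain rule. The general case follows by shrinking $U_t$ slightly toward an interior point, mollifying $v$, and passing to the limit.

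By (13), $\|G\|\le2Cr_h$ except with probability $e^{-p}$. A union bound over at most $bW$ pairs of record and update costs $\beta$.

Next let $t=2W-1$. The function $m_t^D(\Pi_t\phi_t^-)-m_t^D(\Pi_t\phi_t^+)$ is also odd in $\xi'$. Its Jacobian has Frobenius norm at most $4e^B\sqrt d\,r_{W-1}\nu$. By (13) and (7), except with probability $\beta$, its norm is at most

$$
10\,s\,e^{2B}\sqrt{d\ell_T/\gamma}\;r_{W-1}\le s\omega/2 .
$$

Suppose none of these exceptional events occurs. By induction over the updates, the shadows equal the ideal pair and no difference is clipped. Then $u_h=0$ for $h<W-1$, and $R_j\le\omega/2$. We conclude that $\Pr[R_j>\omega/2]\le4\beta$ from every stable state.

The online threshold noise exceeds $\omega/2$ with probability at most $e^{-9\ell_T/8}\le\beta$. Summing over rounds gives failure probability at most $5N\beta\le3\delta$. For the one-shot rule, (12) gives $4N\beta+\delta/4\le3\delta$. □

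### B.5 Proof of Lemma 4

Let $\bar\phi_t$ be the noiseless run from $x$. Let $\phi_t$ be the noisy run with $m_t^D\circ\Pi_t$ in place of $m_t^D$. Then

$$
\mathbb E\|\phi_{t+1}-\bar\phi_{t+1}\|^2\le c_t^2\,\mathbb E\|\phi_t-\bar\phi_t\|^2+ds^2 .
$$

By (b), $\mathbb E\|\phi_t-\bar\phi_t\|^2\le ds^2e^{2B}/(1-e^{-2\gamma})\le2d\nu^2$. As in (14), $\phi_t$ is a $\sqrt2\,\nu$-Lipschitz function of the noise. Gaussian concentration gives $\Pr[\phi_t\notin U_t]\le\beta/(2W)$. The true run agrees with $\phi_t$ up to the first exit, so (a) follows.

Now let $\bar v(\phi)=\mathbb Ev(\phi+\tau\xi)$. Entry $(i,j)$ of its Jacobian is $\tau^{-1}\mathbb E[v_i(\phi+\tau\xi)\xi_j]$. The variables $\xi_j$ are orthonormal, so Bessel's inequality bounds the squared Frobenius norm by $\tau^{-2}\mathbb E\|v\|^2\le C^2/\tau^2$. This gives (c). □

## C Proofs of the Lower Bound and the Comparison

### C.1 Proof of Theorem 5

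Let $\bar\Phi$ be the standard normal upper tail, and define $r$ by $\bar\Phi(r)=1/(10(Q+1)T)$. Then $r-\frac12=\Omega(\sqrt{\log T})$. It suffices to derive a contradiction from

$$
\mu(r-\tfrac12)\ge\log(50(Q+1)).
$$

For a unit vector $u$, define the cone

$$
\mathcal T_u=\{\phi:\langle\phi,u\rangle>r\|\phi\|/\sqrt d\}.
$$

Let $D_u$ have $n-1$ records with field $-Cu\,\mathbf 1_{\mathcal T_u}$ and one empty slot. Let $D_u'$ fill that slot with the constant field $-Cu$. Let $A_u$ be the event that the gate releases a point outside $\mathcal T_u$.

First run the gate on vanishing fields, and draw $u$ uniformly and independently. The execution involves at most $(Q+1)T$ nonzero points, counting the iterates. Each lies in $\mathcal T_u$ with probability tending to $\bar\Phi(r)$ as $d\to\infty$. If none does, the execution on $D_u$ is identical. Hence, for all large $d$, some $u$ satisfies $\Pr_{D_u}[A_u]\ge0.6$.

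On $D_u'$, the next iterate is $s(\mu u+\zeta)$ from outside the cone and $s(n\mu u+\zeta)$ from inside it. As $d\to\infty$, the probability of entering in one update tends to

$$
\bar\Phi(r-\mu)\ge e^{\mu r-\mu^2/2}\,\bar\Phi(r)\ge5/T ,
$$

and the probability of leaving tends to $\bar\Phi(n\mu-r)$. Thus

$$
\Pr_{D_u'}[A_u]\le\Pr_{D_u'}[\phi_T\notin\mathcal T_u]\le e^{-5}+T\,\bar\Phi(n\mu-r)+o(1).
$$

Choosing $n$ large and then $d$ large makes this at most $0.01$. Since $0.6>0.01e+0.1$, the gate is not $(1,1/10)$-DP. □

### C.2 Proof of Proposition 1

Here $\mu=\Theta((\log T)^{-1/2})$ and $s=C/(n\mu)=\Theta((\log T)^{-3/2})$. The class consists of the losses in the two constructions below.

*(i)* By a volume argument, a maximal $\frac12$-separated subset of the unit ball has at least $2^d$ points. Choose such points $o_0=0,o_1,\dots,o_T$. Fix a smooth function $\chi$ equal to one on $[0,\frac18]$ and zero on $[\frac14,\infty)$.

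A record is a tuple $z=(z^1,\dots,z^T)$ of vectors in the unit ball, with loss

$$
-\sum_{t<T}\chi(\|\phi-o_t\|)\,\langle z^{t+1},\phi-o_t\rangle .
$$

At most one summand is nonzero at any point. The gradient and Hessian are therefore bounded by a universal constant $C\ge2$, and clipping is inactive.

Take any dataset whose mean $\bar z^t$ is within $\frac1{16}$ of $o_t$ for every $t$. On the ball of radius $\frac18$ around $o_t$, the map $m^D$ is constant and equal to $\bar z^{t+1}$.

For large $T$ we have $s(\sqrt d+\sqrt{2\ell_T})\le\frac1{16}$. So, except with probability $1.5\delta$, all of the at most $3T$ noise vectors used by the run and its shadows have norm at most $\frac1{16}$. The run then visits the balls in order. The two shadows of each round land in the same ball, so every $R_j$ is zero. By (12), the model is released with probability at least $1-2\delta$.

*(ii)* Let $D$ have $n-1$ records with loss $-\frac n{2(n-1)}\phi[1]^2$, where $\phi[1]$ is the first coordinate. Let $D'$ add a record with loss $-C\phi[1]$. The first coordinate is then a random walk projected onto $[-1,1]$, as in the lower bound of Altschuler & Talwar (2022).

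Under $D$ the walk is symmetric, so $\Pr[\phi_T[1]\le0]\ge\frac12$.

Under $D'$ its increments are $\iota_t\sim\mathcal N(\mu s,s^2)$, and

$$
1-\phi_{t+1}[1]\le(1-\phi_t[1]-\iota_t)_+ .
$$

Unrolling this recursion shows that $\phi_T[1]\le0$ requires one of two events. Either the sum of all increments is nonpositive, or some terminal segment has sum at most $-1$.

The first event has probability at most $e^{-T\mu^2/2}$. Since $\mathbb Ee^{-2\mu\iota_t/s}=1$, the maximal inequality for the reversed increments bounds the second by $e^{-2\mu/s}$. Both bounds tend to zero. □
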